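# A Square-Root Degree Law for Controllability Scores of Laplacian Networks with Large Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract—** The volumetric controllability score (VCS) and the average energy controllability score (AECS) are defined implicitly by convex programs. It has been unclear what they measure and why they disagree. For Laplacian dynamics whose degrees are large relative to the largest edge weight, we prove a closed-form law for AECS at every node. Up to a common factor and a controlled error, the squared score is $2d/(1-e^{-2dT})$, where $d$ is the in-degree and $T$ is the terminal time. For every unweighted undirected graph whose minimum degree exceeds an absolute constant, and every $T\ge \log^2(d_{\max}/d_{\min})/d_{\min}$, the error is at most an absolute constant. AECS then ranks nodes by degree up to an additive constant. For weighted directed networks the law holds for all $T$, with the degree requirement and the error multiplied by a power of the degree ratio and by at most $\log^4(en)$. Under a similar, $T$-dependent hypothesis, VCS is nearly uniform. Without any degree assumption, we prove an averaged law for undirected networks, and we show that in reversible networks that are not undirected, VCS is positively correlated with the stationary distribution. These results give a class of networks on which the two scores have the opposite trends reported for brain data.

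**Index Terms—** Centrality, controllability scores, degree, Laplacian dynamics

## I. Introduction

A centrality measure can be interpreted only if one knows which properties of the network it responds to. Sato and Terasaki [1] defined VCS and AECS by distributing a fixed input budget over the nodes so as to optimize a controllability Gramian. The score of one node therefore depends, through a convex program, on every edge of the network.

Sato and Kawamura [2] proved that both scores are unique for almost all terminal times, and computed them for Laplacian dynamics on 88 human brain networks. AECS was correlated with in-degree (about $0.64$) and negatively correlated with Average Controllability (about $-0.60$). VCS varied less across nodes and was positively correlated with Average Controllability (about $0.84$). They left the reason for the discrepancy as an open question [2, Section V-B].

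Later work explains why AECS can suppress nodes without incoming edges [3], identifies the modes that each score retains as $T\to\infty$ [4], and bounds the sensitivity of the scores with matrix-dependent constants [5]. The discrepancy also motivates the experiments in [6]. For other Gramian metrics, numerical and approximate relations with degree appear in [7]–[9]. To our knowledge, no earlier result determines the individual AECS values on a general class of coupled networks.

Our contributions are the following.

- **A nodewise law for AECS (Theorem 1).** When the degrees are large relative to the largest weight, we determine the AECS of every node from its in-degree. No randomness, expansion, or spectral gap is assumed. For undirected networks and $T$ above an explicit threshold, the error does not depend on the network size or on the spread of the degrees, and its order is optimal.
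- **An averaged law for all undirected networks (Theorem 2).** The same formula is always within a factor $5/2$ of the optimal energy, and we bound its $\ell_1$ distance from AECS.
- **The behavior of VCS (Theorems 3 and 4).** When the degrees are large, VCS is nearly uniform, and we identify its first correction. In every reversible network that is not undirected, VCS favors nodes of large stationary weight on average.
- **Opposite trends (Corollary 2).** We identify a class of normalized networks on which VCS and squared AECS have covariances of opposite signs with the stationary distribution.

The coupling in Theorem 1 is not weak, since the off-diagonal part of each row of a Laplacian has the same total size as its diagonal entry. Moreover, the Gramian diverges as $T\to\infty$, and an estimate of the optimal value says little about a single node. We instead estimate each component of the gradient, uniformly in $n$ and $T$.

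Section II fixes the setting. Section III states and proves the theorems. Section IV treats the opposite trends and sharpness, and Section V concludes.

*Notation:* For vectors, $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$ are the Euclidean, $\ell_1$, and maximum norms. The symbol $\|\cdot\|$ is the operator norm of a matrix or the $L^2(0,T)$ norm of a function. Integrals without limits are over $t\in[0,T]$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, using the semidefinite order for symmetric matrices. The imaginary unit is $\iota$.

## II. Preliminaries

### A. VCS and AECS

Let $E=(c_{ij})$ be a nonnegative $n\times n$ matrix with zero diagonal, where $c_{ij}$ is the weight of the edge from $j$ to $i$. The weighted degrees are $d_i=\sum_jc_{ij}$ and $d_i^{\rm out}=\sum_jc_{ji}$. The system matrix is $-L$, where $L={\rm diag}(d_i)-E$. The network is undirected if $E=E^\top$.

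For $T>0$, put

$$W_i=\int e^{-Lt}e_ie_i^\top e^{-L^\top t},\qquad W(p)=\sum_ip_iW_i .$$

A VCS $p^{\rm V}$ minimizes $f_T(p)=-\log\det W(p)$, and an AECS $p^{\rm A}$ minimizes $g_T(p)={\rm tr}\,W(p)^{-1}$. Both minima are over probability vectors with $W(p)\succ O$. We write $g^*=g_T(p^{\rm A})$.

### B. Existing results

**Proposition 1** ([1], [2]). *Both problems are convex and have optimal solutions. These are unique for almost all $T$, and for all $T$ if the network is undirected and connected. If the system matrix is symmetric, $\mathbf 1/n$ is a VCS.*

Steering a scalar system with decay rate $\lambda\ge0$ from $0$ to $1$ requires the energy

$$\phi(\lambda)=\Big(\int e^{-2\lambda t}\Big)^{-1}=\frac{2\lambda}{1-e^{-2\lambda T}},\qquad \phi(0)=\frac1T .$$

This quantity appears in the analysis of nodes without incoming edges in [3], where a decoupled two-node system is solved exactly. Since $\phi(\lambda)=\lambda+\lambda\coth(\lambda T)$, the function $\phi$ is convex, $1\le\phi'\le2$, and

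$$\max\{2\lambda,\ \lambda+1/T\}\le\phi(\lambda)\le2\lambda+1/T. \tag{1}$$

### C. Objective and network parameters

Proposition 1 gives no information about the values of AECS. Our objective is to compare them with the allocation

$$\hat p_i=s_i/S,\qquad s_i=\sqrt{\phi(d_i)},\qquad S=\sum_is_i .$$

The comparison uses the parameters

$$w=\max_{i,j}c_{ij},\qquad \delta_i=d_i+\frac1T,\qquad \delta_-=\min_i\delta_i,$$

$$\delta_+=\frac1T+\max_i\max\{d_i,d_i^{\rm out}\},\qquad \kappa=\frac{\delta_+}{\delta_-},\qquad K=\sup_{m\ge0}\|(I-L/\delta_+)^m\|.$$

The matrix $I-L/\delta_+$ is stochastic, so $1\le K\le\sqrt n$. If $\pi^\top L=0$ for a positive vector $\pi$, this matrix is a contraction on $\ell_2(\pi)$, so $K^2\le\max\pi_i/\min\pi_i$. Finally, put $M=L+I/T$.

## III. Analyses

### A. The degree law for AECS

Define

$$\Gamma=\begin{cases}1+\dfrac{\log^2\kappa}{T\delta_-}&\text{if the network is undirected},\\[2mm] \kappa^5\log^4(eK)&\text{otherwise.}\end{cases}$$

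**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For every network and every $T>0$ such that $C_0\Gamma w<\delta_-/2$, the AECS is unique and*

$$\big|\,g^*\,(p_i^{\rm A})^2-\phi(d_i)\,\big|\le C_0\Gamma w\qquad(i=1,\dots,n). \tag{2}$$

*Consequently, with $\varepsilon=C_0\Gamma w/\delta_-$, we have $|p_i^{\rm A}/\hat p_i-1|\le2\varepsilon$ for all $i$, and $|g^*/S^2-1|\le\varepsilon$. Moreover, $p_i^{\rm A}>p_j^{\rm A}$ whenever $d_i>d_j+2C_0\Gamma w$.*

For an unweighted undirected graph, $w=1$ and $\kappa\le d_{\max}/d_{\min}$. This gives the following.

**Corollary 1.** *Consider an unweighted undirected graph with $d_{\min}>4C_0$, and let $T\ge\log^2(d_{\max}/d_{\min})/d_{\min}$. Then $|g^*(p_i^{\rm A})^2-\phi(d_i)|\le2C_0$ for every node, and $p_i^{\rm A}>p_j^{\rm A}$ whenever $d_i>d_j+4C_0$.*

To prove Theorem 1, we first remove the budget constraint. For $h_T\in\{f_T,g_T\}$, let $J(x)=h_T(x)+\mathbf 1^\top x$ on $\{x\ge0: W(x)\succ O\}$. By homogeneity, the minimizers of $J$ are the vectors $np^{\rm V}$ and $\sqrt{g^*}\,p^{\rm A}$, respectively. In the two cases, define

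$$\Psi_i(x)=-x_i\,\partial_if_T(x),\qquad \Psi_i(x)=x_i\sqrt{-\partial_ig_T(x)}.$$

These are multiplicative updates of the kind used in optimal design [10].

**Lemma 1.** *If $\Psi$ maps a compact box in $(0,\infty)^n$ into its interior, then $J$ has a unique minimizer. It lies in the box and is fixed by $\Psi$.*

*Proof.* Brouwer's theorem gives a fixed point $x$. Then $\nabla J(x)=0$, so $x$ is a minimizer. If $x'\ne x$ were another, strict convexity of $-\log\det W$ and ${\rm tr}\,W^{-1}$ would give $W(x')=W(x)$. Hence $W$ and $\nabla h_T$ would be constant on the line through $x$ and $x'$. This line would meet the boundary of the box at a fixed point, which is impossible. ∎

For AECS we use the box

$$\mathcal B=\{x>0:\ |x_j^2-\phi(d_j)|\le\delta_j/2\ \text{ for all }j\}.$$

By (1), $\delta_j/2\le x_j^2\le5\delta_j/2$ on $\mathcal B$. For $x>0$, write

$$P={\rm diag}(x),\quad Q=W(x)^{-1},\quad Y=\int e^{-L^\top t}Q^2e^{-Lt},\quad Z=\int e^{-L^\top t}Qe^{-Lt},$$

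and $\|y\|_P=\|P^{1/2}y\|$. Then $-\partial_ig_T(x)=Y_{ii}$. The Lyapunov equation for $W(x)$ gives

$$QPQ=QL+L^\top Q+Qe^{-LT}Pe^{-L^\top T}Q. \tag{3}$$

Fix a node $i$, and abbreviate $d=d_i$, $\delta=\delta_i$, $s=s_i$, and $b=E^\top e_i$. Note that $|b|_1=d$, $|b|^2\le wd$, and $|Ee_i|^2\le wd_i^{\rm out}$. Let

$$\psi(t)=se^{-dt},\qquad \chi(t)=\frac{\sinh(d(T-t))}{\sinh(dT)},$$

with $\chi=1-t/T$ if $d=0$. Then $\|\psi\|=1$, $0\le s\chi\le\psi$, and $-\dot\chi+d\chi=s\psi$.

A *corrector* is a function of the form $\zeta(t)=e^{-L^\top t}y_0-\psi(t)e_i$. Every corrector satisfies

$$\dot\zeta+L^\top\zeta=\psi b. \tag{4}$$

Let $\xi$ be the corrector that minimizes $\|\cdot\|_P$. The next lemma shows that the effect of the edges on $Y_{ii}$ is of second order.

**Lemma 2.** *For any matrix $R$, the function $v(t)=Re^{-Lt}e_i$ satisfies*

$$0\le\|v\|^2-\Big|\int\psi v\Big|^2\le\frac2{\delta^2}\int|Re^{-Lt}Ee_i|^2. \tag{5}$$

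*For every corrector $\zeta$,*

$$|\xi(0)|\le|\zeta(0)|+\|QW(\mathbf 1)Q\|^{1/2}\|P\zeta\|. \tag{6}$$

*For $x\in\mathcal B$,*

$$|x_i^2Y_{ii}-s^2|\lesssim\frac{\|Y\|\,|Ee_i|^2}{\delta}+|\xi(0)|^2+\sqrt\delta\,\|\xi\|_P^2+|Ee_i|\int\psi|\xi|. \tag{7}$$

*Proof.* Let $r=v-\psi\int\psi v$ and $u(t)=\int_t^Te^{d(t-\tau)}r(\tau)\,d\tau$. Then $u(0)=u(T)=0$ and $r=-\dot u+du$. Poincaré's inequality gives

$$\|r\|^2=\|\dot u\|^2+d^2\|u\|^2\ge\delta^2\|u\|^2/2 .$$

Integration by parts gives $\|r\|^2=\int u^\top(\dot r+dr)$, and $\dot r+dr=Re^{-Lt}Ee_i$. The Cauchy–Schwarz inequality now yields (5).

The normal equations for $\xi$ are $\int e^{-Lt}P\xi=0$. Since $\zeta-\xi=e^{-L^\top t}(\zeta(0)-\xi(0))$, they give $\zeta(0)-\xi(0)=Q\int e^{-Lt}P\zeta$. This proves (6). They also give

$$\xi+\psi e_i=x_ie^{-L^\top t}a,\qquad a=\int\psi\,Qe^{-Lt}e_i. \tag{8}$$

The function $\xi$ is $P$-orthogonal to $\xi+\psi e_i$, so $\int\psi\xi_i=-\|\xi\|_P^2/x_i$. Row $i$ of (4) reads $\dot\xi_i+d\xi_i=(Ee_i)^\top\xi$. Multiplying it by $\chi$ and integrating gives

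$$\xi_i(0)=-\frac s{x_i}\|\xi\|_P^2-\int\chi\,(Ee_i)^\top\xi .$$

By (8), $x_i^2|a|^2=s^2+2s\xi_i(0)+|\xi(0)|^2$. Combining these identities with (5) for $R=Q$ proves (7). ∎

To construct correctors, put $z(t)=e^{-M^\top t}e_i-e^{-\delta t}e_i$ for $t\ge0$. Then

$$z(0)=0,\qquad \dot z+\delta z=e^{-M^\top t}b, \tag{9}$$

and each function $\zeta_k=s(-\delta)^{-k}e^{t/T}z^{(k)}$ is a corrector. Differentiation removes the slowly decaying part of $z$. We use $\zeta_1$ for undirected networks and $\zeta_2$ for directed networks.

The last term of (3) is controlled by an elementary inequality of Landau–Kolmogorov type.

**Lemma 3.** *For a smooth vector function $y$ on $[t-h,t]$ and an integer $k\ge1$,*

$$|y(t)|\le\frac k{\sqrt h}\Big(\int_{t-h}^t|y|^2\Big)^{1/2}+\frac{k\,h^k}{k!}\sup|y^{(k)}|.$$

*Proof.* Expansion in Legendre polynomials shows that $|q(t)|^2\le(k^2/h)\int_{t-h}^t|q|^2$ for every polynomial $q$ of degree less than $k$. Apply this to the Taylor polynomial of $y$ at $t$. ∎

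### B. Estimates for undirected networks

In this subsection $E=E^\top$. The difficulty is that the degrees may range over arbitrarily many scales, and $P$ does not commute with $L$.

**Lemma 4.** *For $x\in\mathcal B$, we have $\|Y\|\lesssim\Gamma$ and $\|QW(\mathbf 1)Q\|\lesssim\Gamma$.*

*Proof.* Since $W(\mathbf 1)=\phi(L)^{-1}\preceq M^{-1}$, both norms are at most $\|X\|^2$, where $X=QM^{-1/2}$.

First, let $y(t)=P^{1/2}e^{-Lt}y_0$, and choose $t_0\le T/2$ with $|y(t_0)|^2\le2\|y\|^2/T$. Since $\|L^ke^{-L\tau}\|\le k!/\tau^k$, on $[7T/8,T]$ we have

$$|y^{(k)}|\le(5\kappa)^{1/4}\,k!\,(4/T)^k\,|y(t_0)|.$$

Lemma 3 with $t=T$, $h=T/8$, and $k=\lceil\log_2(2\kappa)\rceil$ gives

$$e^{-LT}Pe^{-LT}\lesssim\frac{\log^2(e\kappa)}T\,W(x). \tag{10}$$

Next, let $N=M+\delta_-I$. Then $N\preceq3\,{\rm diag}(\delta_j)\preceq6P^2$. The square root is operator monotone [11], so $N^{1/2}\lesssim P$. Hence $N^{1/2}M^{-1}\lesssim W(x)$, and

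$$R:=M^{-1/2}QM^{-1/2}\lesssim N^{-1/2}.$$

For $m\ge0$, let $\lambda_m=2^m\delta_-$, and let $\Pi_m$ be the spectral projector of $N$ for $[\lambda_m,2\lambda_m)$. From $X=M^{1/2}R$ we obtain

$$\|\Pi_lX\Pi_m\|\lesssim2^{(l-m)/4}.$$

For a unit vector $u$ in the range of $\Pi_m$, (3) and (10) give

$$\lambda_l^{1/2}|\Pi_lXu|^2\lesssim|P^{1/2}Xu|^2\lesssim|u^\top RLu|+\frac{\log^2(e\kappa)}Tu^\top Ru\lesssim\Gamma\lambda_m^{1/2}.$$

Together these bounds give $\|\Pi_lX\Pi_m\|\lesssim\Gamma^{1/2}2^{-|l-m|/4}$. Schur's test yields $\|X\|^2\lesssim\Gamma$. ∎

The corrector estimate rests on a resolvent inequality that holds on every weighted undirected graph. Its proof starts from the separation of modulus and phase that underlies Kato's inequality [12].

**Lemma 5.** *For real $\omega\ne0$, the vector $u=(\iota\omega I+M)^{-1}b$ satisfies*

$$\sum_jd_j|u_j|^2\lesssim u^*Mu+\frac{w\,|b|_1^2}{\omega^2}.$$

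*Proof.* By homogeneity, assume $|b|_1=1$. Write $u_j=\mu_je^{\iota\theta_j}$ with $\mu_j\ge0$, and put $\theta_{kj}=\theta_k-\theta_j$. Multiply equation $j$ by $e^{-\iota\theta_j}$. Its real and imaginary parts give

$$\sum_kc_{jk}(\mu_j-\mu_k)+\sum_kc_{jk}\mu_k(1-\cos\theta_{kj})\le|b_j|, \tag{11}$$

$$\Big|\omega\mu_j-\sum_kc_{jk}\mu_k\sin\theta_{kj}\Big|\le|b_j|. \tag{12}$$

When (11) is summed over $j$, its first sum cancels. Therefore

$$\sum_{j,k}c_{jk}(\mu_j+\mu_k)\sin^2\theta_{kj}\le4. \tag{13}$$

For $\lambda\in2^{\mathbb Z}$, let $\mathcal E_\lambda$ be the set of pairs $(j,k)$ for which $\mu_j$ or $\mu_k$ lies in $[\lambda/4,8\lambda]$. Multiply (11) by $\gamma_j=\min\{1,\mu_j/(16\lambda)\}$ and sum. This gives

$$\sum_{j,k}c_{jk}(\mu_j-\mu_k)(\gamma_j-\gamma_k)\le2,$$

and every term is nonnegative. For a pair in $\mathcal E_\lambda$, either both moduli are at most $16\lambda$, or $|\gamma_j-\gamma_k|\ge1/2$. Considering the two cases, we obtain

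$$\sum_{\mathcal E_\lambda}c_{jk}\frac{(\mu_j-\mu_k)^2}{\mu_j+\mu_k}\lesssim1. \tag{14}$$

Let $\rho$ be the trapezoidal function that equals $1$ on $[\lambda/2,4\lambda]$ and vanishes outside $[\lambda/4,8\lambda]$. Put $m_\lambda=\sum_j\mu_j\rho(\mu_j)$. The quantity $|\mu_k\rho(\mu_j)-\mu_j\rho(\mu_k)|$ vanishes outside $\mathcal E_\lambda$ and is at most $33|\mu_j-\mu_k|$ on it. Multiply (12) by $\rho(\mu_j)$, sum, and use the antisymmetry of $\sin\theta_{kj}$. The Cauchy–Schwarz inequality and (14) then give

$$\omega^2m_\lambda^2\lesssim\sum_{\mathcal E_\lambda}c_{jk}(\mu_j+\mu_k)\sin^2\theta_{kj}+\sum_j\rho(\mu_j)|b_j|.$$

Each pair and each node contributes for a bounded number of values of $\lambda$. Hence (13) gives $\sum_\lambda m_\lambda^2\lesssim\omega^{-2}$.

Finally, $\sum_jd_j\mu_j^2=\sum_{j,k}c_{jk}\mu_j^2$. Pairs with $\mu_j/2\le\mu_k\le2\mu_j$ satisfy $c_{jk}\mu_j^2\le2w\mu_j\mu_k$, so they contribute at most $2w\sum_\lambda m_\lambda^2$. All other pairs satisfy $\mu_j\le2|u_j-u_k|$, so they contribute at most $8u^*Lu$. ∎

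**Lemma 6.** *For $x\in\mathcal B$, we have $|\zeta_1(0)|^2+\delta\|\zeta_1\|^2+\|P\zeta_1\|^2\lesssim w$.*

*Proof.* Since $\dot z(0)=b$, the first term is at most $2w$. By (9), the Fourier transform of $\dot z$, extended by zero to $t<0$, is $\iota\omega(\iota\omega+\delta)^{-1}u(\omega)$, with $u$ as in Lemma 5. The spectral theorem gives $|u|\le|b|/|\omega|$ and $\int_{\mathbb R}u^*Mu\,d\omega=\pi|b|^2$. Using $\delta_j\le d_j+\delta$, Plancherel's theorem, and Lemma 5, we get

$$\int_0^\infty\sum_j(\delta+\delta_j)\dot z_j^2\,dt\lesssim|b|^2+\int_{\mathbb R}\frac{\delta|b|^2+wd^2}{\omega^2+\delta^2}\,d\omega\lesssim w\delta .$$

Multiplying by $e^2s^2/\delta^2\lesssim1/\delta$ proves the claim. ∎

### C. Estimates for directed networks

The two lemmas below hold for every network. In place of the spectral theorem we use the Poisson weights $q_m(\tau)=e^{-\tau}\tau^m/m!$. For any matrix $X$,

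$$e^{-Xt}=\sum_mq_m(\delta_+t)(I-X/\delta_+)^m,\qquad \sum_m|q_m^{(k)}(\tau)|\le\min\Big\{2^k,\sqrt{k!/\tau^k}\Big\}. \tag{15}$$

The first bound follows from $q_m'=q_{m-1}-q_m$. For the second, differentiate the identity $\sum_mq_m(\tau+\alpha)q_m(\tau+\beta)/q_m(\tau)=e^{\alpha\beta/\tau}$ to get $\sum_m(q_m^{(k)})^2/q_m=k!/\tau^k$, and apply the Cauchy–Schwarz inequality.

Put $\Lambda=\log(eK)$ and

$$\Theta=\min\big\{\Lambda^2\sqrt{T\delta_+},\ K^2\log(eT\delta_+)\big\}.$$

**Lemma 7.** *For $x>0$, we have $\|Z\|\lesssim\Theta/\min_jx_j$. For $x\in\mathcal B$, we have $\|QW(\mathbf 1)Q\|\lesssim\kappa$ and $\|Y\|\lesssim\kappa^{3/2}\Lambda^4$.*

*Proof.* Let $y(t)=e^{-L^\top t}y_0$. Since $\|L\|\le2\delta_+$ and $1/\delta_+\le T$, we have $|y(t)|^2\lesssim\delta_+\|y\|^2$ for $t\le1/\delta_+$.

For $1/\delta_+\le t\le T$, choose $t_0\le t/2$ with $|y(t_0)|^2\le2\|y\|^2/t$, and put $h=\frac14\sqrt{t/\delta_+}\le t/4$. By (15), $|y^{(k)}|\le K\sqrt{k!}\,(2h)^{-k}|y(t_0)|$ on $[t-h,t]$. Lemma 3 with $k=\lceil\log_2(2K)\rceil$ gives

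$$|y(t)|^2\lesssim\Lambda^2\sqrt{\delta_+/t}\;\|y\|^2. \tag{16}$$

Also $|y(t)|\le K|y(\tau)|$ for $\tau\le t$, so $|y(t)|^2\le K^2\|y\|^2/t$.

Let $x_-=\min_jx_j$. If $|y(t)|^2\le\rho\|y\|^2$ for all $y_0$, then $e^{-Lt}e^{-L^\top t}\preceq(\rho/x_-)W(x)$, and therefore $\|e^{-L^\top t}Qe^{-Lt}\|\le\rho/x_-$. Integration gives the bound on $Z$. Taking $t=0$ gives $\|Q\|\lesssim\delta_+/x_-$. Hence $\|QW(\mathbf 1)Q\|\le\|Q\|/x_-\lesssim\kappa$ on $\mathcal B$.

By (16) at $t=T$, the last term of (3) is $\lesssim\kappa^{1/2}\Lambda^2\sqrt{\delta_+/T}\,Q$ on $\mathcal B$. Multiply (3) by $e^{-L^\top t}$ on the left and by $e^{-Lt}$ on the right, and integrate. The first two terms on the right give $Q-e^{-L^\top T}Qe^{-LT}\preceq Q$. Thus

$$x_-Y\lesssim Q+\kappa^{1/2}\Lambda^2\sqrt{\delta_+/T}\;Z .$$

Since $\Theta\le\Lambda^2\sqrt{T\delta_+}$, the powers of $T$ cancel, and $\|Y\|\lesssim\kappa^{3/2}\Lambda^4$. ∎

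**Lemma 8.** *We have $|\zeta_2(0)|^2\lesssim\kappa^2w$ and $\|\zeta_2\|^2\lesssim\kappa^3w/\delta_-$.*

*Proof.* The matrix $R=I-M^\top/\delta_+$ is nonnegative, with column sums at most $1$. Each vector $u=R^mb$ is therefore nonnegative with $|u|_1\le\delta$, and

$$(Ru)_j\le(1-\delta_-/\delta_+)u_j+w\delta/\delta_+ .$$

By induction, $|R^mb|_\infty\le w\delta/\delta_-$. Hence $|R^mb|\le B$, where $B^2=w\delta^2/\delta_-$.

Let $y(t)=e^{-M^\top t}b$. By (15), $|y|\le B$, $|\dot y|\le2B\delta_+$, and $|\ddot y|\lesssim B\delta_+^2\min\{1,1/(\delta_+t)\}$. By (9), $|\ddot z(0)|\le3B\delta_+$ and $z^{(3)}+\delta\ddot z=\ddot y$. Young's convolution inequality gives

$$\|\ddot z\|^2\lesssim\frac{B^2\delta_+^2}{\delta}+\frac{B^2\delta_+^3}{\delta^2}.$$

Both claims follow on multiplying by $e^2s^2/\delta^4\lesssim\delta^{-3}$. ∎

*Proof of Theorem 1.* Let $x\in\mathcal B$. We bound the four terms of (7).

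Suppose the network is undirected. By Lemma 4, the first term is $\lesssim\Gamma w$. By (6) and Lemmas 4 and 6, so is the second. The third is at most $\sqrt\delta\,\|\zeta_1\|\,\|P\zeta_1\|\lesssim w$. For the fourth, $\int\psi\lesssim\delta^{-1/2}$ and $\|e^{-Lt}\|\le1$, so (4) gives

$$|\xi(t)|\le|\xi(0)|+|b|\int\psi\lesssim\sqrt{\Gamma w}.$$

The fourth term is thus $\lesssim\sqrt\Gamma\,w$.

In the general case, use Lemmas 7 and 8, together with $\|\xi\|_P\le\|\zeta_2\|_P$ and $\int\psi|\xi|\le\|\xi\|\lesssim\kappa^{1/4}\|\zeta_2\|$. Up to absolute constants, the four terms are at most

$$\kappa^{5/2}\Lambda^4w,\qquad \kappa^5w,\qquad \kappa^4w,\qquad \kappa^{9/4}w .$$

In both cases, $|\Psi_i(x)^2-\phi(d_i)|\le C_0\Gamma w$ on $\mathcal B$ for an absolute constant $C_0$. If $C_0\Gamma w<\delta_-/2$, then $\Psi$ maps $\mathcal B$ into its interior, and Lemma 1 gives uniqueness and (2). The remaining statements follow from (2), $\sum_ip_i^{\rm A}=1$, $\phi(d_i)\ge\delta_-$, and $\phi'\ge1$. ∎

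### D. AECS without a degree assumption

If some degrees are small or some edges are heavy, the law survives in an averaged form. Put

$$\eta_i=\frac{\sum_jc_{ij}^2}{\phi(d_i)^2}\le\frac14,\qquad \bar\eta=\sum_i\hat p_i\eta_i .$$

For an unweighted graph, $\eta_i\le1/(4d_i)$.

**Theorem 2.** *For every undirected network, every $T>0$, and every AECS,*

$$\frac{S^2}{1+4\bar\eta}\le g^*\le g_T(\hat p)\le(1+\bar\eta)S^2,\qquad |p^{\rm A}-\hat p|_1\lesssim\sqrt{\bar\eta}.$$

*Proof.* For node $i$, the function $u=s_i\psi e_i-\chi Ee_i$ equals $(-\partial_t+L)(\chi e_i)$. Hence $\int e^{-Lt}u=e_i$, and the minimum-energy property of the Gramian gives $Q_{ii}\le\|P^{-1/2}u\|^2$. Take $x=S\hat p$ and sum over $i$. Using $3s_i^{-2}s_j^{-1}\le2s_i^{-3}+s_j^{-3}$, we obtain

$$g_T(S\hat p)\le S+\sum_{i,j}\frac{c_{ij}^2}{s_i^2s_j}\le S(1+\bar\eta). \tag{17}$$

This proves the upper bound on $g_T(\hat p)$.

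Let $G=\phi(L)^{1/2}$ and $H_{ij}=\int\big((Ge^{-Lt})_{ij}\big)^2$. The matrix $H$ is symmetric and stochastic, and $(GW(x)G)_{ii}=(Hx)_i$. The Cauchy–Schwarz inequality gives $(W(x)^{-1})_{ii}\ge G_{ii}^2/(Hx)_i$.

Let $\lambda$ be a random variable distributed according to the spectral measure of $L$ at $e_i$. Its mean is $d_i$ and its variance is $\sum_jc_{ij}^2$. Thus $U=\phi(\lambda)/\phi(d_i)$ satisfies $\mathbb EU\ge1$ and $\mathbb E(U-1)^2\le4\eta_i$. By Hölder's inequality,

$$G_{ii}=s_i\,\mathbb E\sqrt U\ge s_i\frac{(\mathbb EU)^{3/2}}{(\mathbb EU^2)^{1/2}}\ge\frac{s_i}{\sqrt{1+4\eta_i}}=:\gamma_i .$$

Therefore $g_T(x)\ge\sum_i\gamma_i^2/(Hx)_i$. The Cauchy–Schwarz and Jensen inequalities give $g^*\ge(\sum_i\gamma_i)^2\ge S^2/(1+4\bar\eta)$.

Now let $x=\sqrt{g^*}\,p^{\rm A}$, so that $|\mathbf 1^\top x-S|\lesssim S\bar\eta$. By (17),

$$\sum_i\frac{(\gamma_i-(Hx)_i)^2}{(Hx)_i}\le J(x)-2\sum_i\gamma_i\le J(S\hat p)-2\sum_i\gamma_i\le5S\bar\eta .$$

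Hence $|Hx-S\hat p|_1\lesssim S\sqrt{\bar\eta}$.

To remove $H$, pair $(Ge^{-Lt})_{ii}$ with $\psi$. Convexity of $\phi$ and the Cauchy–Schwarz inequality give

$$\sqrt{H_{ii}}\ge\mathbb E\frac{\sqrt{\phi(\lambda)\phi(d_i)}}{\phi((\lambda+d_i)/2)}\ge\mathbb E\frac{2\sqrt U}{1+U}\ge\frac{4(\mathbb E\sqrt U)^2}{\mathbb E(1+U)^2}\ge\frac1{(1+4\eta_i)(1+\sqrt{\eta_i})^2}.$$

Thus $x_i\le(Hx)_i/H_{ii}\le(1+C\sqrt{\eta_i})(Hx)_i$. It follows that $\sum_i\max\{x_i-s_i,0\}\lesssim S\sqrt{\bar\eta}$. With the estimate of $\mathbf 1^\top x$, this gives $|x-S\hat p|_1\lesssim S\sqrt{\bar\eta}$, and normalization completes the proof. ∎

### E. The behavior of VCS

The degree term that dominates AECS is absent from VCS. Define $\ell_i={\rm tr}(W(\mathbf 1)^{-1}W_i)$ and $\varepsilon_{\rm V}=\kappa^3\Theta w/\delta_-$.

**Theorem 3.** *There is an absolute constant $c_1>0$ such that, for every network and every $T$ with $\varepsilon_{\rm V}\le c_1$, the VCS is unique and*

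$$|\ell_i-1|\lesssim\varepsilon_{\rm V},\qquad |np_i^{\rm V}-\ell_i|\lesssim\varepsilon_{\rm V}^2\qquad(i=1,\dots,n).$$

A network is *reversible* if $\pi_ic_{ij}=\pi_jc_{ji}$ for some positive probability vector $\pi$, called its stationary distribution. For these networks we can determine the direction in which VCS departs from uniformity, whatever the degrees.

**Theorem 4.** *For every reversible network, every $T>0$, and every VCS,*

$$\sum_i\Big(\pi_i-\frac1n\Big)p_i^{\rm V}\ge0 .$$

*The inequality is strict unless the network is undirected.*

Both proofs use the following lemma, in which $L$ may be any real matrix. Put

$$\Phi_i=W(\mathbf 1)^{-1/2}W_iW(\mathbf 1)^{-1/2},\qquad F_{ij}={\rm tr}(\Phi_i\Phi_j)/\ell_i .$$

Since $\sum_i\Phi_i=I$ and ${\rm tr}\,\Phi_i=\ell_i$, the matrix $F$ is stochastic.

**Lemma 9.** *If $x\ge0$ and $W(x)\succ O$, then $-\partial_if_T(x)\ge\ell_i/(Fx)_i$. If $x>0$, then also $-\partial_if_T(x)\le\ell_i\sum_jF_{ij}/x_j$.*

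*Proof.* With $X=\sum_jx_j\Phi_j$, we have $-\partial_if_T(x)={\rm tr}(\Phi_iX^{-1})$. The first claim is the Cauchy–Schwarz inequality

$$({\rm tr}\,\Phi_i)^2\le{\rm tr}(\Phi_iX)\,{\rm tr}(\Phi_iX^{-1}). \tag{18}$$

The second follows from $X^{-1}\preceq\sum_j\Phi_j/x_j$. This is a case of Choi's inequality [13], obtained by taking a Schur complement in $\sum_j\begin{pmatrix}x_j&1\\1&1/x_j\end{pmatrix}\otimes\Phi_j\succeq O$. ∎

*Proof of Theorem 3.* First take $x=\mathbf 1$ and $v(t)=Q^{1/2}e^{-Lt}e_i$, so that $\Phi_i=\int vv^\top$. By (8) and orthogonality,

$$\Big|\int\psi v\Big|^2=\|\xi+\psi e_i\|^2=1-\|\xi\|^2 .$$

Lemma 8 gives $\|\xi\|^2\lesssim\varepsilon_{\rm V}$. By (5) and Lemma 7,

$$0\le\ell_i-\Big|\int\psi v\Big|^2\le\frac{2\|Z\|\,w\delta_+}{\delta^2}\lesssim\varepsilon_{\rm V}.$$

Hence $|\ell_i-1|\lesssim\varepsilon_{\rm V}$. Moreover, $\Phi_i\succeq(\int\psi v)(\int\psi v)^\top$, so ${\rm tr}\,\Phi_i^2\ge|\int\psi v|^4$. Therefore $1-F_{ii}\lesssim\varepsilon_{\rm V}$.

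On the box $[1/2,3/2]^n$, Lemma 9 now gives

$$|\Psi_i(x)-\ell_i|\lesssim\varepsilon_{\rm V}\,|x-\mathbf 1|_\infty .$$

For small $c_1$, Lemma 1 applies. At the fixed point $x=np^{\rm V}$, the last estimate gives first $|x-\mathbf 1|_\infty\lesssim\varepsilon_{\rm V}$, and then $|x_i-\ell_i|\lesssim\varepsilon_{\rm V}^2$. ∎

*Proof of Theorem 4.* Let $\Omega={\rm diag}(\pi)$. The matrix $\tilde L=\Omega^{1/2}L\Omega^{-1/2}$ is symmetric, and its Gramian $\tilde W$ satisfies $W(x)=\Omega^{-1/2}\tilde W(\Omega x)\Omega^{-1/2}$.

Form $\ell_i$, $\Phi_i$, and $F$ from $\tilde L$. Since $\tilde W(\mathbf 1)$ commutes with $\tilde L$, every $\ell_i$ equals $1$, as in [2, Theorem 2]. Thus $F$ is doubly stochastic.

At $x=np^{\rm V}$, optimality gives $-\partial_if_T(x)\le1$. Lemma 9, applied to $\tilde L$ at $\Omega x$, yields $\pi_i\le(F\Omega x)_i$. Summing over $i$ gives $1\le n\sum_i\pi_ip_i^{\rm V}$, as claimed.

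If equality holds, then (18) is an equality for every $i$, with $X=\sum_j\pi_jx_j\Phi_j$ and ${\rm tr}(\Phi_iX)=\pi_i$. Hence $X\Phi_i=\pi_i\Phi_i$. The ranges of $\Phi_i$ and $\Phi_j$ are therefore orthogonal whenever $\pi_i\ne\pi_j$. The range of $\Phi_i$ is the smallest $\tilde L$-invariant subspace containing $e_i$, so it contains $\tilde Le_i$. Thus no edge joins nodes with different values of $\pi$, and the network is undirected. ∎

## IV. Examples

### A. Opposite trends of VCS and AECS

The weights of the brain networks in [2] are connection probabilities out of each region. We idealize this as follows. Take a connected undirected graph with weights $\sigma_{ij}$ whose strengths $\nu_j=\sum_i\sigma_{ij}$ are not all equal, and set

$$c_{ij}=\sigma_{ij}/\nu_j. \tag{19}$$

This network is reversible, with $\pi_i$ proportional to $1/\nu_i$, and it is not undirected. Since $e^{-Lt}\to\mathbf 1\pi^\top$, Average Controllability satisfies ${\rm tr}\,W_i/T\to n\pi_i^2$ as $T\to\infty$. Thus $\pi$ gives the long-horizon ranking by Average Controllability. Put

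$$\mathcal D=\frac{\sum_{i,j}\sigma_{ij}(\nu_i^{-1}-\nu_j^{-1})^2}{2\sum_i\nu_i^{-1}}>0 .$$

**Corollary 2.** *For the network (19), $\sum_i(\pi_i-1/n)p_i^{\rm V}>0$ for every $T$. If the hypothesis of Theorem 1 holds and $\mathcal D>C_0\Gamma w+1/(2T)$, then*

$$\sum_i\Big(\pi_i-\frac1n\Big)(p_i^{\rm A})^2<0 .$$

*Proof.* The first claim is Theorem 4. For the second, $\sum_id_i=n$, and expanding the square in $\mathcal D$ gives $\sum_i\pi_id_i=1-\mathcal D$. By (1) and (2), all the numbers $g^*(p_i^{\rm A})^2-2d_i$ lie in an interval of length $1/T+2C_0\Gamma w$. Hence

$$g^*\sum_i(\pi_i-1/n)(p_i^{\rm A})^2\le-2\mathcal D+1/T+2C_0\Gamma w<0 .\qquad ∎$$

For example, let $\sigma_{ij}=v_iv_j$ for $i\ne j$, where half of the $v_i$ equal $1$ and half equal $2$. Then $w=O(1/n)$, $\Gamma=O(1)$, and $\mathcal D\to1/9$. Both conclusions hold for all $T\ge5$ once $n$ is large. The signs agree with those reported in [2].

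### B. The order of the error is optimal

Consider the unweighted complete bipartite graph with parts of sizes $m$ and $4m$. By uniqueness, $x=\sqrt{g^*}\,p^{\rm A}$ takes constant values $x_1$ and $x_2$ on the two parts. Decomposing into eigenspaces of $L$ shows that, as $T\to\infty$,

$$J\to\frac{8m(m-1)}{x_1}+\frac{2m(4m-1)}{x_2}+\frac{50m}{4x_1+x_2}+mx_1+4mx_2 .$$

The functions are convex and the limit has a unique positive minimizer, so the minimizers converge. Stationarity in $x_1$ gives

$$x_1^2-8m=8\bigg[\Big(\frac{5x_1}{4x_1+x_2}\Big)^2-1\bigg].$$

By Theorem 1, $x_1/x_2\to2$ as $m\to\infty$, so the right side tends to $152/81$. Here $w=1$, while $\Gamma\to1$ and $\phi(4m)\to8m$ as $T\to\infty$. The error in (2) therefore cannot be made $o(w)$, even as the minimum degree tends to infinity.

### C. A global bound on the weights is needed

Join node $0$ by edges of weight $1$ to all nodes of a clique of size $m\ge2$, whose internal edges have weight $w\ge1$. Every edge carries at most a fraction $1/(m-1)$ of the degree of either endpoint. Nevertheless, for fixed $m$ and $T$, we have $p_0^{\rm A}=0$ for all large $w$.

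Indeed, the minimizer of $J$ has the form $(x_0,x_1,\dots,x_1)$, and

$$g_T=\frac{(m-1)\phi(mw+1)}{x_1}+g_0(x_0,x_1).$$

The term $g_0$ comes from the two-dimensional space of vectors that are constant on the clique. It is independent of $w$, nonincreasing in each variable, and homogeneous of degree $-1$. It is smooth on the closed quadrant minus the origin, because either coordinate controls that space. Stationarity in $x_1$ forces $x_1\to\infty$ as $w\to\infty$. Then $\partial J/\partial x_0\to1$, so $x_0=0$ for large $w$.

Thus the nodewise law can fail if each edge is only assumed to be light relative to its own endpoints.

## V. Concluding Remarks

### A. Summary

Under the large-degree hypotheses of Theorems 1 and 3, the two scores measure different things. AECS is, to leading order, an explicit increasing function of in-degree, proportional to its square root at long horizons. VCS is uniform to leading order, and its correction vanishes when the weights are symmetric. In reversible networks, its deviation from uniformity has nonnegative covariance with the stationary distribution. For the networks of Corollary 2, these two mechanisms produce opposite trends.

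### B. Open questions

The absolute constants have not been optimized, and we do not claim that the 90-node networks of [2] satisfy the hypotheses of Theorem 1 or Theorem 3. Comparing their AECS with $\hat p$ would show how much information the score carries beyond weighted in-degree.

We do not know whether the minimum-degree assumption in Corollary 1 can be removed, since the example of Section IV-C uses unequal weights. We also do not know whether the logarithmic factors in $\Gamma$ are necessary.

## References

[1] K. Sato and S. Terasaki, "Controllability scores for selecting control nodes of large-scale network systems," *IEEE Trans. Autom. Control*, 2024; arXiv:2205.03032.

[2] K. Sato and R. Kawamura, "Uniqueness analysis of controllability scores and their application to brain networks," arXiv:2408.03023.

[3] K. Sato, "Relationship between controllability scoring and optimal experimental design," arXiv:2602.11921.

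[4] K. Umezu and K. Sato, "Infinite-horizon controllability scores for linear time-invariant systems," arXiv:2601.10260.

[5] R. Yamada and K. Sato, "Robustness of controllability scores for stable linear network systems," arXiv:2611.13645.

[6] K. Sato, "Task-dependent weighted average energy controllability score for network intervention," arXiv:2603.25114.

[7] S. Gu et al., "Controllability of structural brain networks," *Nat. Commun.*, vol. 6, 2015.

[8] R. F. Betzel et al., "Optimally controlling the human connectome: the role of network topology," *Sci. Rep.*, vol. 6, 2016.

[9] G. Lindmark and C. Altafini, "Minimum energy control for complex networks," *Sci. Rep.*, vol. 8, 2018.

[10] S. D. Silvey, D. M. Titterington, and B. Torsney, "An algorithm for optimal designs on a finite design space," *Commun. Statist. Theory Methods*, vol. 7, 1978.

[11] R. Bhatia, *Matrix Analysis*. Springer, 1997, ch. V.

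[12] T. Kato, "Schrödinger operators with singular potentials," *Israel J. Math.*, vol. 13, 1972.

[13] M.-D. Choi, "A Schwarz inequality for positive linear maps on C\*-algebras," *Illinois J. Math.*, vol. 18, 1974.
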